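# THE PRICE OF DELETIONS IN PRIVATE HIERARCHICAL CLUSTERING OF WELL-CLUSTERABLE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a static well-clusterable graph, noisy degrees yield an edge-private hierarchy whose approximation factor for Dasgupta's cost is independent of the number $n$ of vertices (Anonymous, 2026). We show that such a guarantee can be maintained under edge insertions, but not when edges may also be deleted. Fix the number of clusters $k\ge2$ and $0<\epsilon\le1$, let $n$ be large, and consider event-level privacy for streams of length between $n^2$ and $n^{O(1)}$. For every online $(\epsilon,1/n)$-private algorithm, there are a stream and a time at which its factor is $\Omega(k\sqrt{\log n/\epsilon})$ with constant probability. After an initial setup, every graph in this stream satisfies the spectral conditions of the static result, with normalized Laplacian eigenvalue $\lambda_{k+1}=\Omega(1)$. On graphs with $\lambda_{k+1}=\Omega(1)$ and no isolated vertices, we match this bound up to an $O(\log\log n)$ factor with a pure private algorithm. On insertion-only streams, a variant of the algorithm has a factor independent of $n$ and of the stream length.

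## 1 INTRODUCTION

A hierarchical clustering (HC) of a graph $G=(V,E)$ is a rooted binary tree $T$ with leaf set $V$. Dasgupta (2016) measures its quality by

$$\mathrm{cost}_G(T):=\sum_{\{u,v\}\in E}|\mathrm{leaves}(T[u\vee v])|, \tag{1}$$

where $T[u\vee v]$ is the smallest subtree containing $u$ and $v$. We write $n=|V|$ and $\mathrm{OPT}_G$ for the minimum cost. The eigenvalues of the normalized Laplacian are $\lambda_1\le\dots\le\lambda_n$.

**Private Hierarchies from Degrees.** On general graphs, edge differential privacy (DP) forces additive error $\Omega(n^2/\epsilon)$ (Imola et al., 2023). Anonymous (2026) obtains a purely multiplicative guarantee under the *spectral conditions* of Manghiuc & Sun (2021). These ask that $\lambda_{k+1}>0$ and that $\lambda_k$ be below a small constant times $(k+1)^{-12}$. When the minimum degree is at least one, the NOISY-DEGREE HIERARCHY algorithm of that work has approximation factor $O(k^6/(\lambda_{k+1}^2\epsilon))$. The same work proves an $\Omega(k)$ lower bound. For fixed $k$, neither bound grows with the graph.

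**Continual Observation.** When a network changes, its hierarchy must be published repeatedly, and the whole sequence of releases must be private (Dwork et al., 2010; Chan et al., 2011). An algorithm that reads only degrees extends readily to this setting, because each degree is a counter. Over $N$ updates, the binary tree mechanism has expected error $O(\log^{3/2}N/\epsilon)$ per counter at each time. In the analysis of Anonymous (2026), this quantity replaces $1/\epsilon$ in the expected approximation factor.

It is not evident that any dependence on $N$ is needed. A private counter must err by $\Omega(\log N)$ at some time (Dwork et al., 2010). A hierarchy, however, tolerates constant-factor errors in all degrees and larger errors in a few. Moreover, a change that affects many vertices at once can be detected in aggregate at little privacy cost. This leads to the following question:

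> *Can a private algorithm maintain a hierarchy of a changing well-clusterable graph with an approximation factor independent of the size of the graph and the length of the stream?*

### 1.1 Our Results

The answer depends on whether edges can be deleted. We use event-level privacy, which hides one insertion of an edge together with its next deletion (Definition 2.2). Throughout, $n$ exceeds an absolute constant, and

$$0<\epsilon\le1,\qquad \log_2(nN)/\epsilon\le n^{1/12}. \tag{2}$$

**Lower Bound with Deletions.** Our main result rules out a factor independent of $n$, even under approximate privacy and with unlimited computation.

**Theorem 1.1** (Lower bound, informal)**.** *Assume (2), $N\ge n^2$ and $2\le k\le\frac1{12}\sqrt{\ln n/\epsilon}$. For every online $(\epsilon,1/n)$-DP algorithm, there are a stream and a time $t$ at which, with constant probability,*

$$\mathrm{cost}_{G_t}(T_t)\ge\Omega\left(k\sqrt{\log n/\epsilon}\right)\mathrm{OPT}_{G_t}.$$

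*After an initial setup, all graphs in the stream have minimum degree at least one and $\lambda_{k+1}=\Omega(1)$. For fixed $k$ and large $n$, they satisfy the spectral conditions.*

In the hard stream, vertices acquire bursts of $\Theta(\log n/\epsilon)$ edges. A burst lasts at least $j$ epochs with probability proportional to $1/j$. The bursts present at any moment therefore have ages spread over logarithmically many scales, and an online algorithm cannot tell which of them will last. Its benefit from reacting to a burst is a discrete Hilbert transform of its own output. The exponential tail bound for that transform, combined with privacy, shows that the benefit is small.

**Sampled-Degree Hierarchy.** The lower bound is nearly attained by an algorithm that still orders vertices by estimated degree.

**Theorem 1.2** (Upper bound, informal)**.** *Assume (2). There is a pure $\epsilon$-DP online algorithm with the following guarantee. With probability at least $1-n^{-10}$, at every time when the graph has no isolated vertices and $\lambda_{k+1}>0$, its approximation factor is*

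$$O\left(\frac{k}{\lambda_{k+1}}\sqrt{\frac{\log N}{\epsilon}}\;\log\frac{\log N}{\epsilon}\right).$$

For fixed $\epsilon$, constant $\lambda_{k+1}$, $n^2\le N\le n^{O(1)}$ and $k$ as in Theorem 1.1, the two bounds differ by $O(\log\log n)$. Even the square root of the binary tree error would be too large for this purpose. We instead split each degree into monotone parts and monitor a random sample of thresholds on those parts, at times shared by all vertices.

**Insertion-Only Regime.** Without deletions, the dependence on $n$ and $N$ disappears.

**Theorem 1.3** (Insertions, informal)**.** *Assume (2). On insertion-only streams, the factor in Theorem 1.2 can be replaced by $O\big(k\log(2/\epsilon)/(\lambda_{k+1}\sqrt\epsilon)\big)$.*

The classical lower bound for counters already holds with insertions alone. Theorem 1.3 shows that this obstruction does not carry over to HC, so Theorem 1.1 needs a different argument.

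### 1.2 OTHER RELATED WORK

**Private clustering.** Eliáš et al. (2026) obtain additive error $\widetilde O(n^2)$ for static HC in polynomial time, under approximate DP and with a multiplicative loss. Imola et al. (2026) prove additive lower bounds when the topology is public. Cohen et al. (2026) study online private clustering of points. We know of no earlier bounds for Dasgupta's objective under continual observation.

**Continual release.** Fichtenberger et al. (2021) track monotone graph statistics with the sparse vector technique. Raskhodnikova & Steiner (2025) prove additive-error bounds for fully dynamic graphs, including for degree lists. Qiu & Yi (2025) treat linear queries on fully dynamic streams. Cohen et al. (2024) also use the online constraint to prove lower bounds, for counters and threshold queries.

**Borrowed techniques.** The degree profile comes from Kapralov et al. (2025) and Anonymous (2026). Our layers follow the logarithmic method of Bentley & Saxe (1980), and our threshold sampling adapts the precision sampling of Andoni et al. (2011). The lower bound uses group privacy as in packing arguments (Hardt & Talwar, 2010). The Hilbert kernel is a classical source of logarithmic lower bounds for triangular truncation (Kwapień & Pełczyński, 1970).

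## 2 PRELIMINARIES

### 2.1 GRAPHS AND DEGREE PROFILES

All graphs are simple and unweighted. The volume of a vertex set is the sum of its degrees. Its conductance $\Phi(S)$ is the number of edges leaving $S$ divided by its volume. We write $x_+=\max\{x,0\}$.

For an HC tree $T$ and an integer $s\ge1$, let $\mathcal P_s$ partition $V$ into the leaf sets of the maximal subtrees with at most $s$ leaves. Let $\mathrm{cut}_s$ count the edges between different parts. An edge that contributes $z$ to (1) is cut exactly when $s<z$. Hence, as in Charikar & Chatziafratis (2017),

$$\mathrm{cost}_G(T)=|E|+\sum_{s\ge1}\mathrm{cut}_s,\qquad \mathrm{cost}_G(T)\ge s\cdot\mathrm{cut}_s\quad\text{for each }s. \tag{3}$$

The *profile* of a nonnegative vector with sorted entries $x_{(1)}\ge\dots\ge x_{(n)}$ is $Q(x)=\sum_j jx_{(j)}$.

**Lemma 2.1** (Profile bounds)**.** *The function $Q$ is concave, monotone, positively homogeneous and $n$-Lipschitz in $\ell_1$. For every $\eta>0$,*

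$$\sum_v\min\{x_v,\eta\}\le2\sqrt{\eta Q(x)}. \tag{4}$$

*Let $G$ have degree vector $d$. Let $T$ add the vertices one at a time, each under a new root, in nonincreasing order of $x$. Then*

$$\mathrm{cost}_G(T)\le\Psi(x):=16Q(x)+n\sum_v(d_v-16x_v)_+. \tag{5}$$

### 2.2 PRIVACY UNDER CONTINUAL OBSERVATION

The vertex set and the length $N$ are public. A *stream* starts from the empty graph. Each of its $N$ steps inserts an absent edge, deletes a present edge, or does nothing. Let $G_t$ be the graph after step $t$. An *online* algorithm outputs a tree $T_t$ after reading only the first $t$ steps. Streams are fixed before the algorithm draws its randomness.

A *lifetime* is an insertion together with the next deletion of the same edge, if there is one. Two streams are *adjacent* if one results from the other by replacing the updates of a single lifetime with empty steps.

**Definition 2.2** (Event-level privacy)**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all adjacent streams $\sigma,\sigma'$ and all sets $\mathcal O$ of output sequences,

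$$\Pr[\mathcal A(\sigma)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\sigma')\in\mathcal O]+\delta.$$

It is *pure* $\epsilon$-DP if $\delta=0$.

One may also allow a deletion and the following reinsertion to be cancelled. This changes at most three lifetimes, so it affects our results only through constants.

We use composition and group privacy. For streams joined by at most $j$ adjacencies, group privacy gives $\Pr[\mathcal A(\sigma)\in\mathcal O]\le e^{j\epsilon}(\Pr[\mathcal A(\sigma')\in\mathcal O]+j\delta)$. Our only privacy primitive is the following form of the sparse vector technique.

**Lemma 2.3** (Monitor)**.** *Let $a<b$ and $0<\beta\le1$. There is an online mechanism* $\mathrm{Monitor}(a,b,r,\beta)$ *that reads at most $r$ queries $y_1,y_2,\dots$, each of sensitivity at most two, and releases a bit after each. The bit changes at most once. The mechanism is pure DP with parameter $64\ln(2r/\beta)/(b-a)$.*

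*If the query values are monotone in a known direction, then with probability at least $1-\beta$ the monitor* succeeds*: for all $i$, bit $1$ implies $y_i>a$, and bit $0$ implies $y_i<b$.*

We also use a Chernoff bound. If $Z$ is a sum of independent $[0,1]$-valued variables, then

$$\Pr[Z\ge x]\le2^{-x}\qquad\text{whenever }x\ge6\,\mathbb EZ. \tag{6}$$

### 2.3 A SPECTRAL CERTIFICATE

In a graph without isolated vertices, any $j$ disjoint nonempty sets satisfy

$$\lambda_j\le2\max_{i\le j}\Phi(S_i). \tag{7}$$

This is the easy direction of the higher-order Cheeger inequality (Lee et al., 2014). Using it in the size-threshold argument of Anonymous (2026, Lemma 3.2) gives the following bound.

**Lemma 2.4.** *If $G$ has degree vector $d$, no isolated vertices and $\lambda_{k+1}>0$, then $Q(d)\le(4k/\lambda_{k+1})\,\mathrm{OPT}_G$.*

The three lemmas of this section are proved in Appendix A.1.

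## 3 MONOTONE LAYERS AND PRIVATE HIERARCHIES

We first decompose the stream into monotone layers. We then describe how to monitor a degree threshold in one layer, and how to combine a sample of these monitors. Appendix A contains the full proofs.

### 3.1 Layers and Parameters

For general streams, set $L=\lfloor\log_2N\rfloor+1$. For $0\le j<L$, each interval $W=((i-1)2^j,i2^j]\subseteq(0,N]$ defines a *layer* of level $j(W)=j$. The layer is *active* from time $i2^j$ onward. At an active time $t$, it contains the edges of $G_t$ whose current lifetimes began in $W$. An active layer can only lose edges.

The binary expansion of $t$ partitions $(0,t]$ into a collection $\mathcal W(t)$ of such intervals, with distinct levels. The corresponding layers partition the edges of $G_t$.

For insertion-only streams, set $L=1$ and use the whole graph as a single, always active layer of level zero. This layer can only gain edges.

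In either case there are at most $2N$ layers, and one lifetime affects at most one layer of each level. Let $y_{v,W}(t)$ be the degree of $v$ in layer $W$. Define

$$\Lambda=L/\epsilon,\qquad \ell=\log_2(2\Lambda),\qquad \eta=C_1\Lambda\ell^2,\qquad D=\eta\log_2(nN),$$

where $C_1$ is a sufficiently large absolute constant. A *threshold* $\theta$ is a power of two in $[\eta/L,n]$.

### 3.2 Shared Checkpoints

Querying a monitor at every step would cost a factor $\log N$ in privacy. For thresholds up to $D$, we query only when an aggregate over all vertices has moved. Tracking that aggregate is cheap when $n$ is large.

**Algorithm 1:** Threshold bits

**Input:** A layer $W$ and a threshold $\theta$
**Output:** A bit $B_{v,W,\theta}(t)$ for each vertex $v$ and active time $t$

1. If $\theta>D$, call every active time a *checkpoint*. Set $r=N$ and $\beta=(nN)^{-13}$.
2. If $\theta\le D$:
   - Put $g=n/(L\theta)$ and $\mu(t)=\sum_v\min\{y_{v,W}(t),4\theta\}$.
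   - For $i=1,\dots,4L\theta^2$, run $\mathrm{Monitor}((i-1)g,\,ig,\,N,\,(nN)^{-13})$ on $\mu(t)$ at all active times. Call these monitors *clocks*.
   - The checkpoints are the first active time and all times at which a clock bit changes.
   - Set $r=4L\theta^2+1$ and $\beta=1/(L\theta^2)$.
3. For each $v$, run $\mathrm{Monitor}(\theta,2\theta,r,\beta)$ on $y_{v,W}$ at the checkpoints. Let $B_{v,W,\theta}(t)$ be its latest bit.

Call this bit *wrong* at time $t$ if it is $1$ while $y_{v,W}(t)\le\theta/2$, or if it is $0$ while $y_{v,W}(t)\ge4\theta$. Let $z_v(t)$ be the sum of $\theta$ over the wrong bits of $v$ with $W\in\mathcal W(t)$.

**Lemma 3.1** (Few wrong bits)**.** *Fix any successful outcome of all clocks and of all vertex monitors with $\theta>D$. Then $\mathbb E\sum_vz_v(t)\le10n$ for every $t$.*

### 3.3 Sampled-Degree Hierarchy

If no bit is wrong, $\sum_{W\in\mathcal W(t)}\sum_\theta\theta B_{v,W,\theta}(t)$ estimates the degree of $v$ up to a constant factor and an additive $O(\eta)$. Reading all these bits would be too expensive, since the privacy cost of a monitor grows like $1/\theta$. We read those with small $\theta$ only with probability $\theta/\eta$, and reweight them.

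**Algorithm 2:** SAMPLED-DEGREE HIERARCHY

**Input:** A stream, $\epsilon$, and one of the two layer systems of Section 3.1
**Output:** An HC tree $T_t$ at every time $t$

1. For each vertex $v$, level $j$ and threshold $\theta$, draw an independent bit $\xi_{v,j,\theta}$ with mean $\min\{1,\theta/\eta\}$.
2. For each $v$, if $\sum_j\sum_{\theta<\eta}\xi_{v,j,\theta}\,\eta/(L\theta)>6\ell$, *reset* all bits $\xi_{v,j,\theta}$ with $\theta<\eta$ to zero.
3. Run Algorithm 1 internally for every layer and threshold, with independent noise.
4. At time $t$, compute
$$\widehat d_v=\sum_{W\in\mathcal W(t)}\sum_\theta\max\{\theta,\eta\}\,\xi_{v,j(W),\theta}\,B_{v,W,\theta}(t).$$
5. Output the tree that adds vertices one at a time in nonincreasing order of $\widehat d$, with ties broken by label.

**Theorem 3.2** (Sampled-Degree Hierarchy)**.** *Under (2), Algorithm 2 is pure $\epsilon$-DP and runs in time polynomial in $n$ and $N$. Fix a stream, which must be insertion-only if the single-layer system is used. Let $Q_t$ be the profile of the degree vector of $G_t$. With probability at least $1-n^{-10}$, simultaneously for all $t$,*

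$$\mathrm{cost}_{G_t}(T_t)=O\left(Q_t+n\sqrt{\eta Q_t}+n^2\right). \tag{8}$$

*On this event, whenever $G_t$ has no isolated vertices and $\lambda_{k+1}>0$, the approximation factor is $O\big(k\sqrt\Lambda\log(2\Lambda)/\lambda_{k+1}\big)$.*

*Proof idea.* Step 2 caps the privacy cost of the sampled monitors. For utility we apply (5). Concavity of $Q$ controls overestimates, and a variance bound controls underestimates. Once the clocks and large-threshold monitors are fixed, the estimates are independent across vertices and lie in short intervals, which gives concentration. See Appendices A.3 and A.4. □

The two choices of $L$ give Theorems 1.2 and 1.3.

## 4 LOWER BOUNDS

**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following holds. Assume (2), $N\ge n^2$ and $2\le k\le\frac1{12}\sqrt{\ln n/\epsilon}$. For every online $(\epsilon,1/n)$-DP algorithm, there is a stream with two properties.*

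1. *The stream begins by inserting a fixed graph that depends only on $n,k,\epsilon$. From then on, every $G_t$ has minimum degree at least one and satisfies*
$$\lambda_{k+1}\ge c,\qquad\lambda_k\le Ck\sqrt{\epsilon/\ln n}.$$
2. *At some fixed time $t$ after this setup,*
$$\Pr\left[\mathrm{cost}_{G_t}(T_t)\ge ck\sqrt{\ln n/\epsilon}\;\mathrm{OPT}_{G_t}\right]\ge c.$$

For fixed $k$, the bound on $\lambda_k$ tends to zero. The static algorithm of Anonymous (2026) therefore has a factor independent of $n$ on each of these graphs separately.

The proof rests on a deterministic fact: a binary sequence cannot look like an upward step, across many scales, at many positions. For $F:\{1,\dots,R\}\to\{0,1\}$ and $1\le a\le R$, put

$$\mathcal HF(a):=\sum_{\tau=a}^R\frac{F(\tau)}{\tau-a+1}-\sum_{\tau=1}^{a-1}\frac{F(\tau)}{a-\tau}.$$

**Lemma 4.2** (Few upward steps)**.** *For every $x\ge1$, at most $16Re^{-x}$ positions $a$ satisfy $\mathcal HF(a)>x+7$.*

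*Proof idea for Theorem 4.1.* Let $h=\Theta(\log n/\epsilon)$. The permanent graph consists of stars and of small expanders of degree $\Theta(h)$, called cores. A burst joins a star vertex to a core by $h$ edges. An $O(h^{-1/2})$ fraction of the vertices have a burst at any time, and the optimum is $O(n^2/k)$. A tree that separates $\Omega(n/\sqrt h)$ bursts from their cores costs $\Omega(\sqrt h\,n^2)$.

Let $F(\tau)$ indicate that the tree at epoch $\tau$ places a given vertex near a given core. The first sum in $\mathcal HF(a)$ measures how well a burst born at $a$ is served, weighted by its survival probability. The second sum is small on average, because few vertices fit near a core. A good algorithm must therefore make $\mathcal HF(a)=\Omega(\log R)$ when the burst is present. By Lemma 4.2, this event has probability $R^{-\Omega(1)}$ at a typical position. Adding $h$ edges cannot raise that probability to a constant. Appendix B gives the full proof. □

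*Remark 4.3 (Scope).* The hard graphs have unequal degrees within clusters. Theorem 4.1 therefore limits the spectral guarantee of Anonymous (2026), and makes no claim about the degree-regular refinement in that work. We also leave open the $\log\log n$ gap, the optimal dependence on a vanishing $\lambda_{k+1}$, and the optimal factor for superpolynomial $N$.

## A PROOFS FOR PROFILES AND PRIVATE HIERARCHIES

### A.1 Preliminary Lemmas

*Proof of Lemma 2.1.* We have $Q(x)=\min_\pi\sum_v\pi(v)x_v$, where $\pi$ ranges over bijections $V\to\{1,\dots,n\}$. The four stated properties follow.

For any real $s>0$, the ranks at most $s$ contribute at most $s\eta$ to the left side of (4). The other ranks contribute at most $Q(x)/s$. Optimizing over $s$ proves (4).

Let $\pi$ be the order used by $T$. An edge $\{u,v\}$ costs $\max\{\pi(u),\pi(v)\}\le\pi(u)+\pi(v)$, so $\mathrm{cost}_G(T)\le\sum_v\pi(v)d_v$. Substituting $d_v\le16x_v+(d_v-16x_v)_+$ gives (5). □

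*Proof of Lemma 2.3.* Put $\epsilon'=64\ln(2r/\beta)/(b-a)$. For nondecreasing queries, run AboveThreshold with threshold $(a+b)/2$, threshold noise $\mathrm{Lap}(4/\epsilon')$ and query noise $\mathrm{Lap}(8/\epsilon')$. This is $\epsilon'$-DP for sensitivity two (Dwork & Roth, 2014, Theorem 3.23). Release $0$ before the first positive answer and $1$ from then on.

With probability at least $1-\beta$, all $r+1$ noise values have magnitude at most $(8/\epsilon')\ln(2r/\beta)=(b-a)/8$. On this event, a negative answer implies $y_i<b$. The positive answer implies $y_i>a$, which remains true afterwards by monotonicity. The nonincreasing case is symmetric. □

*Proof of Lemma 2.4.* Fix a tree and write $\lambda=\lambda_{k+1}$. By (7), at most $k$ parts of $\mathcal P_s$ have conductance below $\lambda/2$. Together they contain at most $ks$ vertices. Summing the boundaries of the other parts gives

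$$2\,\mathrm{cut}_s\ge\frac\lambda2\sum_{j>ks}d_{(j)}.$$

Also $|E|\ge(\lambda/4)\sum_jd_{(j)}$, since $\lambda\le2$. By (3), the cost is at least $(\lambda/4)\sum_j\lceil j/k\rceil d_{(j)}\ge\lambda Q(d)/(4k)$. □

### A.2 Wrong Bits

*Proof of Lemma 3.1.* No bit with $\theta>D$ is wrong. Fix $W\in\mathcal W(t)$ and $\theta\le D$, and let $t'\le t$ be their latest checkpoint.

The aggregate $\mu$ takes values in $[0,4n\theta]=[0,4L\theta^2g]$. If $|\mu(t)-\mu(t')|\ge2g$, some interval $[(i-1)g,ig]$ lies between these two values. The corresponding clock would then have changed its bit in $(t',t]$, contrary to the choice of $t'$. Hence $|\mu(t)-\mu(t')|<2g$.

Suppose that the monitor of $v$ succeeds but its bit is wrong at $t$. Then $\min\{y_{v,W},4\theta\}$ has moved by at least $\theta/2$ since $t'$. These quantities move in the same direction for all vertices, so there are at most $4g/\theta$ such vertices. They contribute at most $4g=4n/(L\theta)$ to $\sum_vz_v(t)$.

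Failed monitors contribute at most $n\theta\beta=n/(L\theta)$ in expectation. Summing $5n/(L\theta)$ over at most $L$ layers and over powers of two $\theta\ge1$ gives at most $10n$. □

### A.3 Privacy

Put $X=\log_2(nN)/\epsilon\le n^{1/12}$. Then $L\le\Lambda\le X$, so

$$LD=O(X^3\log^2X). \tag{9}$$

Condition on the bits $\xi$, which do not depend on the stream. The output is a function of the transcripts of the clocks and of the vertex monitors with $\xi=1$. The clocks do not depend on the vertex monitors. We may therefore apply composition first to the clocks and then to the vertex monitors, with the checkpoints fixed. There are always at most $r$ checkpoints, because each clock changes at most once.

Fix two adjacent streams. They differ in at most one layer per level, and in the degrees of only two vertices. Monitors with identical inputs incur no privacy loss.

**Clocks.** Their total loss is at most

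$$L\sum_{\theta\le D}4L\theta^2\cdot O\left(\frac{L\theta\log(nN)}n\right)=O\left(\frac{(LD)^3\,\epsilon X}{n}\right).$$

By (9), this is at most $\epsilon/2$ for large $n$.

**Vertex monitors.** A monitor with $\theta\le D$ has loss $O(\log(2L\theta)/\theta)$. For each of the two vertices, we consider three ranges.

- For $\theta<\eta$, Step 2 ensures $\sum_j\sum_{\theta<\eta}\xi_{v,j,\theta}/\theta\le6\ell L/\eta$. The loss is $O(L\ell\log(2L\eta)/\eta)$.
- For $\eta\le\theta\le D$, summing over powers of two and over levels gives $O(L\log(2L\eta)/\eta)$.
- For $\theta>D$, the loss is $O(L\log(nN)/D)=O(L/\eta)$.

Since $\log(2L\eta)=O(\ell+\log C_1)$, the total is $O(\epsilon\log C_1/C_1)$, with an implied constant independent of $C_1$. This is at most $\epsilon/2$ once $C_1$ is large enough. Thus Algorithm 2 is pure $\epsilon$-DP. It runs polynomially many monitors for $N$ steps, which gives the time bound.

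### A.4 Cost

There are $O(Nn\log n)$ clocks and vertex monitors with $\theta>D$. All of them succeed with probability at least $1-n^{-10}/2$. Fix any such outcome and a time $t$. Write $d$ for the degree vector of $G_t$, and omit $t$ from the notation.

**Sums before sampling.** Define $S_v=\sum_{W\in\mathcal W(t)}\sum_\theta\theta B_{v,W,\theta}$. For $0\le y\le n$, the thresholds below $2y$ sum to at most $4y$. The thresholds at most $y/4$ sum to at least $y/4-2\eta/L$. Summing over layers and accounting for wrong bits gives

$$d_v/4-2\eta-z_v\le S_v\le4d_v+z_v. \tag{10}$$

**Overestimates.** Let $\widetilde d_v$ be the estimate obtained by omitting Step 2, so that $\widehat d_v\le\widetilde d_v$. The layers of $\mathcal W(t)$ have distinct levels, so the sampling bits in $\widetilde d_v$ are independent. Given all the bits $B$, the estimate $\widetilde d_v$ has mean $S_v$ and variance at most $\eta S_v$. Jensen's inequality, (10), and Lemmas 2.1 and 3.1 give

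$$\mathbb EQ(\widehat d)\le Q(4d+\mathbb Ez)\le4Q(d)+10n^2. \tag{11}$$

**Underestimates.** For $S>0$ and $x\ge0$, we have $(S-2x)_+\le\min\{S,(S-x)^2/S\}$. Hence

$$\mathbb E\big[(S_v-2\widetilde d_v)_+\mid B\big]\le\min\{S_v,\eta\}.$$

There are at most $\lceil\log_2L\rceil\le\ell$ thresholds below $\eta$. The sum in Step 2 therefore has mean at most $\ell$, and its terms lie in $[0,1]$. By (6), a reset has probability at most $(2\Lambda)^{-6}$. After a reset, $\widehat d_v\ge S_v-2L\eta$. Since $L\eta(2\Lambda)^{-6}=O(1)$, we obtain from (10) that

$$\mathbb E\big[(S_v-2\widehat d_v)_+\mid B\big]\le4\min\{d_v,\eta\}+z_v+O(1).$$

If $d_v>16\eta$, then (10) gives $8S_v\ge d_v-8z_v$. In all cases, therefore,

$$(d_v-8S_v)_+\le16\min\{d_v,\eta\}+8z_v.$$

Now use $(d_v-16\widehat d_v)_+\le(d_v-8S_v)_++8(S_v-2\widehat d_v)_+$ and sum over $v$. By (4) and Lemma 3.1,

$$\mathbb E\sum_v(d_v-16\widehat d_v)_+=O\left(\sqrt{\eta Q(d)}+n\right). \tag{12}$$

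Equations (11) and (12) bound $\mathbb E\Psi(\widehat d)$ by the right side of (8).

**Concentration.** Under our conditioning, the estimates $\widehat d_v$ are independent. Only thresholds $\theta\le D$ contribute randomness, so each estimate lies in a fixed interval of length at most $L(\ell\eta+2D)\le3LD$. The function $\Psi$ is $32n$-Lipschitz in each coordinate. By McDiarmid's inequality and (9), with probability at least $1-n^{-10}/(2N)$,

$$\Psi(\widehat d)-\mathbb E\Psi(\widehat d)\le O\left(nLD\sqrt{n\log(nN)}\right)\le n^2.$$

A union bound over $t$, together with (5), proves (8).

Without isolated vertices, $Q(d)\ge n^2/2$, so (8) is $O(\sqrt\eta\,Q(d))$. Lemma 2.4 now gives the approximation factor and completes the proof of Theorem 3.2. □

## B PROOF OF THE LOWER BOUND

All implied constants in this appendix are absolute.

### B.1 The Random Stream

Set

$$h=\Big\lfloor\frac{\ln n}{64\epsilon}\Big\rfloor,\qquad p=h^{-1/2},\qquad q=\lfloor k/2\rfloor,\qquad M=\Big\lfloor\frac{pn}{qh}\Big\rfloor,$$

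$$R=\lceil n^{1/4}\rceil,\qquad H=\sum_{j=1}^R\frac1j,\qquad\rho=\frac p{qH}.$$

The hypotheses give $\ln n/(128\epsilon)\le h\le n^{1/12}$, $p\le1/k$ and $M\ge n/h^2\ge R$.

**Permanent edges.** For an absolute constant $\lambda_0\in(0,1]$ and every large $M$, there is a simple 4-regular graph on $\mathbb Z_M$ with $\lambda_2\ge\lambda_0$ (Friedman, 2008). Replace each of its vertices by a *group* of $h$ vertices, and each edge by a complete bipartite graph. The result is $4h$-regular. All its additional normalized Laplacian eigenvalues equal one, so it also has $\lambda_2\ge\lambda_0$. Take $q$ disjoint copies $A_1,\dots,A_q$, called *cores*.

Designate $k-q$ further vertices as *hubs*. The remaining vertices are *satellites*. They form a set $U$ of size $(1-o(1))n$, which we number consecutively. Join each satellite to one hub, dividing the satellites as evenly as possible. The setup phase inserts all these edges, and they are never deleted.

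**Bursts.** The setup is followed by $R$ *epochs*. A *burst* is a triple $\omega=(v,i,a)$ with $v\in U$, $1\le i\le q$ and $1\le a\le R$. Its $h$ edges join $v$ to group $(v+a)\bmod M$ of core $A_i$. Since $R\le M$, distinct bursts have disjoint edge sets.

Give the bursts independent durations $\Delta_\omega\in\{0,1,2,\dots\}$ with

$$\Pr[\Delta_\omega\ge j]=\rho/j\qquad(j\ge1).$$

The burst is *alive* at epoch $\tau$ if $a\le\tau<a+\Delta_\omega$. For $\tau\ge a$, this has probability $\rho/(\tau-a+1)$.

Each epoch reserves one step for each of the $|U|qRh$ possible burst edges. That step inserts the edge, deletes it, or does nothing, so that the edge is present exactly if its burst is alive. The setup and the epochs take $O(n\sqrt h+nqR^2h)\le n^2$ steps. Pad with empty steps to length $N$, and call the resulting random stream $\sigma$.

### B.2 Cluster Structure

Let $X_{v,\tau}$ count the bursts of $v$ that are alive at epoch $\tau-1$ or $\tau$. Put $K=1000$. Call the stream *good* if, for every epoch $\tau$:

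- (G1) at most $Kh$ alive bursts use any one group;
- (G2) $\sum_vX_{v,\tau}\mathbf 1[X_{v,\tau}\ge2]\le5p^2n$.

**Lemma B.1.** *The stream is good with probability at least $1-2n^{-3}$.*

*Proof.* Fix a group and an epoch. For each $a$, at most $\lceil|U|/M\rceil$ bursts with starting epoch $a$ use this group. The expected number of alive bursts using it is thus at most $\lceil|U|/M\rceil\rho H\le3h$. By (6), this number exceeds $Kh$ with probability at most $2^{-Kh}\le n^{-5}$. There are at most $n^2$ choices of group and epoch.

For (G2), each $X_{v,\tau}$ is a sum of independent indicators and has mean at most $2p$. Hence

$$\mathbb E\big[X_{v,\tau}\mathbf 1[X_{v,\tau}\ge2]\big]\le\mathbb E[X_{v,\tau}(X_{v,\tau}-1)]\le4p^2.$$

The summands in (G2) are independent and lie in $[0,qR]$. By Hoeffding's inequality, (G2) fails at a given epoch with probability at most $\exp(-2p^4n/(qR)^2)\le\exp(-2n^{1/4})$. A union bound finishes the proof. □

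Every burst edge present during epoch $\tau$ belongs to a burst alive at $\tau-1$ or $\tau$. In a good stream, every core vertex therefore has degree at most $\kappa h$ at all times, where $\kappa=4+2K$.

**Lemma B.2.** *After the setup, every graph of a good stream has minimum degree at least one and satisfies*

$$\lambda_{k+1}=\Omega(1),\qquad\lambda_k=O(kp),\qquad\mathrm{OPT}=O(n^2/k).$$

*Proof.* The permanent edges give the bound on the minimum degree.

*Spectral gap.* Write $\mathcal E(f)=\sum_{\{u,v\}\in E}(f_u-f_v)^2$ and $A=\bigcup_iA_i$. Consider the vectors $f$ that vanish at every hub and sum to zero on every core. They form a subspace of codimension $k$. The spectral gap of the cores gives

$$\sum_{u\in A}d_uf_u^2\le\kappa h\sum_{u\in A}f_u^2\le\frac\kappa{4\lambda_0}\mathcal E(f).$$

Satellites are adjacent only to hubs and core vertices. Applying $f_v^2\le2(f_v-f_u)^2+2f_u^2$ to each edge at a satellite $v$ gives

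$$\sum_{v\in U}d_vf_v^2\le2\mathcal E(f)+2\sum_{u\in A}d_uf_u^2.$$

The Courant–Fischer theorem now yields $\lambda_{k+1}\ge(2+3\kappa/(4\lambda_0))^{-1}$.

*Clusters.* Assign each satellite that has a burst edge to one of the cores it touches. Assign every other satellite to its hub. This defines $q$ core clusters and $k-q$ hub clusters.

By (G1), a core cluster has $O(hM)=O(pn/k)$ vertices, and its volume is at least $4h^2M=\Omega(n/(pk))$. A hub cluster has $O(n/k)$ vertices, and its volume is at least the degree of its hub, which is $\Omega(n/k)$.

Consider a tree that first separates the core clusters from the hub clusters and then separates the individual clusters. Its edges fall into four types.

| Edge type | Number of edges | Cost per edge |
|---|---|---|
| Inside a hub cluster | at most $n$ | $O(n/k)$ |
| Inside a core cluster | $O(hpn)$, by (G1) | $O(pn/k)$ |
| Between two core clusters | at most $5hp^2n=5n$, by (G2) | $O(pn)$ |
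| Between a hub cluster and a core cluster | $O(pn)$, by (G1) | $n$ |

Since $hp^2=1$ and $p\le1/k$, the total cost is $O(n^2/k)$. The table also shows that a hub cluster has boundary $O(pn)$ and a core cluster has boundary $O(n)$. All $k$ clusters thus have conductance $O(kp)$, and (7) gives $\lambda_k=O(kp)$. □

### B.3 Missed Bursts Are Expensive

Let $s=\lfloor|U|/4\rfloor$. Consider the partition $\mathcal P_s$ of the tree released at the end of epoch $\tau$. Let $P_i$ be a part containing the largest number of vertices of $A_i$, with ties broken by a fixed rule. Define

$$F_{v,i}(\tau)=\mathbf 1[v\in P_i].$$

These bits depend only on the output. For every $i$ and $\tau$,

$$\sum_{v\in U}F_{v,i}(\tau)\le|U|/4. \tag{13}$$

A burst $(v,i,a)$ is *missed* at $\tau$ if it is alive and $F_{v,i}(\tau)=0$. Let $Y_\tau$ be the number of missed bursts.

**Lemma B.3.** *On a good stream, the tree released at the end of epoch $\tau$ has cost $\Omega(nhY_\tau)$.*

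*Proof.* Each part $P\ne P_i$ contains at most half of $A_i$. By (7) applied within the core, at least $(\lambda_0/2)\,4h\,|P\cap A_i|$ edges of that core leave $P$. Summing over parts and cores counts each edge at most twice, so

$$\mathrm{cut}_s\ge\lambda_0h\sum_i|A_i\setminus P_i|.$$

Each edge of a missed burst $(v,i,a)$ is either cut or has its core endpoint in $A_i\setminus P_i$. Therefore

$$hY_\tau\le\mathrm{cut}_s+\kappa h\sum_i|A_i\setminus P_i|\le(1+\kappa/\lambda_0)\,\mathrm{cut}_s.$$

The claim follows from (3). □

### B.4 The Hilbert Transform Bound

We use the identity of Stein & Weiss (1959). For a measurable set $J\subseteq\mathbb R$ of finite measure, put $I(u)=\mathrm{p.v.}\int_J\frac{dw}{w-u}$. Then, for every $x>0$,

$$\big|\{u\in\mathbb R:|I(u)|>x\}\big|=\frac{2|J|}{\sinh x}. \tag{14}$$

*Proof of Lemma 4.2.* Let $J$ be the union of the intervals $[\tau-\frac12,\tau+\frac12]$ with $F(\tau)=1$. Fix $a$ and $u\in[a-\frac14,a+\frac14]$. We compare the contribution of each interval to $I(u)$ with its term in $\mathcal HF(a)$.

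- If $\tau>a$, the contribution is at least $1/(\tau-a+1)$, so there is no loss.
- If $\tau=a$, it is at least $-\ln3$, a loss of at most $1+\ln3$.
- If $\tau=a-j$ with $j\ge1$, it is at least $-1/(j-\frac34)$. These losses total at most $\sum_{j\ge1}\big(\frac1{j-3/4}-\frac1j\big)\le3+\sum_{j\ge2}\big(\frac1{j-1}-\frac1j\big)=4$.

Thus $I(u)\ge\mathcal HF(a)-7$. Each $a$ with $\mathcal HF(a)>x+7$ contributes its own interval of length $1/2$ to the set in (14). The number of such $a$ is at most $4R/\sinh x\le16Re^{-x}$ for $x\ge1$. □

### B.5 Private Algorithms Miss Many Bursts

**Lemma B.4.** *For every online $(\epsilon,1/n)$-DP algorithm run on the random stream $\sigma$,*

$$\sum_{\tau=1}^R\mathbb EY_\tau\ge p|U|R/3.$$

*Proof.* For $\omega=(v,i,a)$, let $\sigma^\omega$ be obtained from $\sigma$ by setting $\Delta_\omega=\infty$. Write $\Pr^\omega$ and $\mathbb E^\omega$ for a run on $\sigma^\omega$, averaged over the other durations and the algorithm's randomness. We use three facts.

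1. If $\omega$ is alive at $\tau$, then $\sigma$ and $\sigma^\omega$ agree through epoch $\tau$. The event that $\omega$ is alive is independent of $\sigma^\omega$.
2. The two streams always agree before epoch $a$.
3. They are joined by at most $2h$ adjacencies: remove the lifetimes of $\omega$, if any, and add the $h$ new ones.

Since the algorithm is online, the first fact gives

$$\sum_\tau\mathbb EY_\tau=\rho\sum_{\omega=(v,i,a)}\ \sum_{\tau=a}^R\frac{1-\mathbb E^\omega F_{v,i}(\tau)}{\tau-a+1}. \tag{15}$$

The second fact gives $\mathbb E^\omega F_{v,i}(\tau)=\mathbb EF_{v,i}(\tau)$ for $\tau<a$. Hence

$$\sum_{\tau=a}^R\frac{\mathbb E^\omega F_{v,i}(\tau)}{\tau-a+1}=\mathbb E^\omega\mathcal HF_{v,i}(a)+\sum_{\tau=1}^{a-1}\frac{\mathbb EF_{v,i}(\tau)}{a-\tau}. \tag{16}$$

By (13), the last term of (16), summed over all bursts, is at most $q|U|RH/4$.

To bound the other term, fix $v$ and $i$. Let $\mathcal O_a$ be the set of output sequences with $\mathcal HF_{v,i}(a)>H/4+7$. Lemma 4.2 applies to every output sequence, so

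$$\sum_a\Pr[\mathcal O_a]\le16Re^{-H/4}\le16Rn^{-1/16}.$$

We have $e^{2h\epsilon}\le n^{1/32}$. The third fact and group privacy, applied for each value of the durations and then averaged, give

$$\sum_a\Pr\nolimits^{(v,i,a)}[\mathcal O_a]\le n^{1/32}\left(16Rn^{-1/16}+\frac{2hR}n\right)=o(R).$$

Since $\mathcal HF(a)\le H$ always, it follows that

$$\sum_a\mathbb E^{(v,i,a)}\mathcal HF_{v,i}(a)\le R(H/4+7)+o(RH)=\left(\tfrac14+o(1)\right)RH.$$

Finally, $\sum_a\sum_{\tau=a}^R1/(\tau-a+1)\ge R(H-1)$. Substituting these estimates into (15) and using $\rho qH=p$ yields

$$\sum_\tau\mathbb EY_\tau\ge\left(1-\tfrac14-\tfrac14-o(1)\right)p|U|R\ge p|U|R/3.\qquad\square$$

*Proof of Theorem 4.1.* By Lemma B.4, some epoch $\tau$ has $\mathbb EY_\tau\ge p|U|/3$. There are at most $n^2$ bursts, so by Lemma B.1 the streams that are not good contribute at most one to this expectation. Hence there is a fixed good stream on which $\mathbb EY_\tau\ge pn/4$, where the expectation is now over the algorithm alone. Lemma B.2 gives the first assertion of the theorem for this stream.

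By (G1), we always have $Y_\tau\le Kh\cdot qM\le Kpn$. Therefore

$$\Pr[Y_\tau\ge pn/8]\ge\frac1{8K}.$$

On this event, Lemma B.3 shows that the tree at the end of epoch $\tau$ costs $\Omega(hpn^2)=\Omega(\sqrt h\,n^2)$. The optimum is $O(n^2/k)$ by Lemma B.2. The ratio is thus $\Omega(k\sqrt h)=\Omega(k\sqrt{\ln n/\epsilon})$, which proves the second assertion. □
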